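# The statistical gain from allowing more constraints than dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares regression over a polyhedral cone in $\mathbb R^n$ defined by $m=n+q$ inequality constraints is considered. The algorithm of Fraser and Massam (1989) requires a constraint matrix of full row rank, and Meyer (1999) extended it to $q>0$. An alternative to the extension is to enlarge the cone, as economically as possible, to one that the original algorithm accepts. The cost is measured here by the statistical dimension, which is the risk at the origin under standard normal errors. In the worst case over cones, the best enlargement is shown to multiply the statistical dimension by
$$1+\bigl(\min(q,n)^2/n\bigr)^{1/3},$$
up to powers of $\log m$. Thus $\sqrt n$ extra constraints never gain more than logarithmic factors. With $n$ extra constraints the gain can be $n^{1/3+o(1)}$, and no polynomial number of constraints gives a larger exponent.

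**Keywords:** Regression; Least-squares; Cone; Statistical dimension; Relaxation; Random matrix

## 1. Introduction

Many shape assumptions in regression take the form $A\mu\ge0$, where $A$ is an $m\times n$ matrix and the data follow the model
$$y=\mu+g,\qquad g\sim N(0,I_n).$$
The least-squares estimator is the projection $\Pi(y\mid\Omega)$ onto $\Omega=\{\theta:A\theta\ge0\}$. Fraser and Massam (1989) computed it for $A$ of full row rank. Meyer (1999) removed this restriction, at the price of overlapping sectors and a possibly much larger set of edges. As in that paper, $A$ is taken to have rank $n$ and to be *irreducible*: no row is redundant, and $\Omega$ has an interior point.

This paper determines how much the more general case can gain statistically. Call a cone $K\supseteq\Omega$ a *relaxation* if it has a constraint matrix of full row rank. Every relaxation is a correct model whenever $\Omega$ is, and the original algorithm applies to it. Cones are compared through the *statistical dimension* (Amelunxen et al., 2014),
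$$D(\Omega)=\mathbb E\|\Pi(g\mid\Omega)\|^2 .$$
This is the risk at $\mu=0$, and also the expected degrees of freedom there (Meyer and Woodroofe, 2000). It increases with the cone, does not depend on the ambient space, and is at least $1/2$ for a nonzero cone. Since $\|\Pi(g\mid\Omega)\|$ is the maximum of $\langle g,\theta\rangle$ over $\theta\in\Omega$ with $\|\theta\|\le1$,
$$\|\theta\|_1\le a\|\theta\|\ \text{ on }\Omega\quad\Longrightarrow\quad D(\Omega)\le a^2\,\mathbb E\|g\|_\infty^2\lesssim a^2\log n. \tag{1}$$
Throughout, $c$, $C$ and the constants implied by $\lesssim$ are positive and absolute.

**Example 1** (Deleting rows can be wasteful). Let $\Omega=\{|\theta_i|\le\theta_n/n,\ i<n\}$. Suppose at most $n$ of the constraints are kept, leaving $a$ of the first $n-1$ coordinates with one constraint and $b$ with none. Then $a+2b\ge n-2$, and the section $\theta_n=0$ shows that $D(K)\ge a/2+b\ge(n-2)/2$. On the other hand, the $n$ constraints $\theta_i\ge-\theta_n/n$ and $\sum_{i<n}\theta_i\le\theta_n$ give $D(K)\lesssim\log n$ by (1).

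**Example 2** (Exponentially many constraints). The cone $\{\sum_{i<n}|\theta_i|\le\theta_n\}$ has $2^{n-1}$ constraints and $D(\Omega)\lesssim\log n$. It is shown in Section 6 that every relaxation has $D(K)\gtrsim n/\log n$.

Thus all nonnegative combinations of the constraints have to be considered, and the number of constraints matters. The main result is the following.

**Theorem 1.** *Let $n\ge2$, $q\ge1$, $m=n+q$ and $\kappa=(\min(q,n)^2/n)^{1/3}$. Consider the cones $\Omega\subset\mathbb R^n$ given by irreducible matrices of rank $n$ with at most $m$ rows.*

*(i) One of these cones has $D(\Omega)\le C\log n$, while each of its relaxations has*
$$D(K)\ge c\,\kappa/(\log n)^2 .$$

*(ii) Each of these cones has a relaxation with*
$$D(K)\le C(1+\kappa)(\log m)^{11}D(\Omega).$$

The question does not appear to have been studied. Chandrasekaran and Jordan (2013) used the same measure to compare convex relaxations in particular estimation problems. Böröczky and Schneider (2007) showed that, among convex bodies of given mean width, the ball requires the circumscribed simplex of largest mean width. Their bound takes no account of the number of facets.

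The closest work in method concerns the Banach–Mazur distance to the cross-polytope. Szarek (1990) combined the random polytopes of Gluskin (1981) with estimates of small singular values and a union bound, and that plan is followed for (i). Later work on that problem includes Tikhomirov (2019), Friedland (2026) and Friedland et al. (2026). Those results concern symmetric bodies up to linear equivalence. The two main steps here are a variational reduction of all relaxations to sparse matrices, and a construction of nonnegative combinations that attains the resulting bound for every $q$.

Section 2 relates $D$ to the polar cone. Part (i) is proved in Section 3. A random basis is constructed in Section 4 and used to prove (ii) in Section 5. Some consequences are given in Section 6.

## 2. The polar cone and the statistical dimension

Let $\Gamma=[\gamma^1,\dots,\gamma^m]=-A'$. Its columns generate the polar cone $\Omega^o$, and $\|\Pi(g\mid\Omega)\|=\operatorname{dist}(g,\Omega^o)$. This distance is a 1-Lipschitz function of $g$, so Gaussian concentration gives
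$$\Pr\{\operatorname{dist}(g,\Omega^o)\le t\}\ge p\quad\Longrightarrow\quad D(\Omega)\lesssim t^2+\log(2/p). \tag{2}$$
For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest absolute row sum. The vector of ones is $\mathbf 1$. The first proposition needs no assumption of rank or irreducibility.

**Proposition 1.** *Let $\Omega\ne\{0\}$ have $m\ge2$ constraints. After the columns of $\Gamma$ are multiplied by suitable nonnegative numbers, there is a matrix $B$ with rows of norm at most one such that*
$$\|\Gamma\mathbf 1\|^2+\|I-\Gamma B\|_F^2\le\Delta,\qquad \Delta=C\,D(\Omega)\log m. \tag{3}$$

**Proof.** Consider the closure of the convex cone of pairs $(\sum c_i\gamma^i,\sum\gamma^ib_i')$ with $\|b_i\|\le c_i$. Let $(\theta,M)$ be the residual when $(0,I)$ is projected onto it, and let $d^2=\|\theta\|^2+\|M\|_F^2$. The conditions characterizing a projection give
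$$d^2=\operatorname{tr}M,\qquad \langle\gamma^i,\theta\rangle+\|M'\gamma^i\|\le0\quad\text{for all }i.$$
Let $t$ be the maximum of $|\langle M'\gamma^i,g\rangle|/\|M'\gamma^i\|$, reading $0/0$ as $0$. Then $\phi=t\theta+Mg\in\Omega$. Since $t$ is an even function of $g$ and $\mathbb Et^2\lesssim\log m$, we have $\mathbb E\langle g,\phi\rangle=d^2$ and $\mathbb E\|\phi\|^2\lesssim d^2\log m$. Now $\langle g,\phi\rangle\le\|\Pi(g\mid\Omega)\|\,\|\phi\|$, so the Cauchy–Schwarz inequality gives $d^2\lesssim D(\Omega)\log m$. Enlarging the constant removes the need for the closure. □

**Proposition 2.** *If $A$ has rank $n$, then some $n$ linearly independent rows define a relaxation with $D(K)\lesssim D(\Omega)+\log\bigl(2\binom mn\bigr)$.*

**Proof.** By Carathéodory's theorem, $\Omega^o$ is the union of the cones $K^o$ generated by the bases among the $\gamma^i$. With probability at least $1/2$, $g$ is within $\sqrt{2D(\Omega)}$ of this union. One of the cones therefore satisfies the hypothesis of (2) with this value of $t$ and $p^{-1}=2\binom mn$. □

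## 3. A cone with no good relaxation

If $\kappa\le C_2\log n$, where $C_2$ is a large constant, then (i) holds for any sufficiently thin cone with $n$ constraints, because $D(K)\ge1/2$. Otherwise $n$ and $q$ are large. Decrease $q$, changing $\kappa$ by a bounded factor, so that $q\le n/20$ and $m=n+q$ is even. Put
$$k=\lceil C_1(nq)^{1/3}\log n\rceil,$$
with $C_1$ chosen below. Taking $C_2$ large compared with $C_1$ ensures that $k\le q/4$.

Arrange the coordinates of $\mathbb R^m$ in pairs $\{i,i^*\}$, and let $J$ be the orthogonal projection onto $\{\theta:\theta_{i^*}=-\theta_i\text{ for all }i\}$. Let $G$ be a $q\times m$ matrix of independent standard normal variables, and define
$$E=\ker(GJ),\qquad \Omega=\{\theta\in E:\theta\ge0\},\qquad \|\theta\|_*^2=\|\theta\|^2+(\mathbf 1'\theta)^2 .$$
Almost surely $\dim E=n$, and $(E,\|\cdot\|_*)$ is identified with $\mathbb R^n$. The cone contains no line and has $\mathbf 1$ in its interior, so its constraint matrix has rank $n$ and is irreducible once any redundant rows are removed. Applying (1) to its isometric image under $\theta\mapsto(\theta,\mathbf 1'\theta)$ gives $D(\Omega)\lesssim\log n$.

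Every relaxation has the form $\{\theta\in E:P\theta\ge0\}$ for a nonnegative $n\times m$ matrix $P$. The obstruction is that the restriction of $P$ to $E$ is square, and so tends to have small singular values. In the rest of this section, norms and singular values refer to the ordinary inner product of $\mathbb R^m$ unless marked with a star.

**Proposition 3.** *Fix an $n\times m$ matrix $P$ with $\|P\|_F^2\le2m$. With probability at least $1-Ce^{-ck^2}$, the space $E$ has a $k$-dimensional subspace on which $\|P\theta\|\le C_0k(nq)^{-1/2}\|\theta\|$, where $C_0\ge1$ is absolute.*

**Proof.** Choose a $q$-dimensional subspace $V_0$ of $\ker P$. At most $m/8$ singular values of $P$ exceed 4. Hence the range of $J$ contains a subspace $V_1\perp V_0$, of dimension at least $m/4$, on which $\|P\theta\|\le4\|\theta\|$.

Szarek (1990, 1991) proved that, for $l\le q/2$, the $l$th smallest singular value of a standard normal $q\times q$ matrix is at most $Cl/\sqrt q$ with probability at least $1-Ce^{-cl^2}$. Apply this with $l=2k$ to $G$ on a $q$-dimensional space containing $JV_0$, and take the preimage in $V_0$. This gives a subspace of $V_0$, of dimension at least $2k$, on which
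$$\|GJ\theta_0\|\le Ckq^{-1/2}\|\theta_0\|. \tag{4}$$

Let $Y$ be the restriction of $G$ to $V_1$. With probability at least $1/2$, all its $q$ singular values exceed $\sqrt{m/4}-\sqrt q-2\ge\sqrt m/4$ (Davidson and Szarek, 2001, Theorem II.13). By Gaussian isoperimetry, $Y$ is within Frobenius distance $\sqrt{km}/8$ of such a matrix, except with probability $e^{-km/128}$. Singular values are 1-Lipschitz from the Frobenius norm to the Euclidean norm, so at most $k$ of those of $Y$ are then below $\sqrt m/8$. Thus $Y$ has a right inverse of norm at most $8/\sqrt m$ on a subspace of $\mathbb R^q$ of codimension at most $k$.

Consequently, on a $k$-dimensional space of vectors $\theta_0$ satisfying (4), there is a linear choice of $\theta_1\in V_1$ with $G\theta_1=GJ\theta_0$ and $\|\theta_1\|\lesssim k(mq)^{-1/2}\|\theta_0\|$. Then $\theta=\theta_0-\theta_1$ lies in $E$, $\|\theta\|\ge\|\theta_0\|$, and $\|P\theta\|\le4\|\theta_1\|$. □

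There are too many matrices $P$ for a union bound. The remedy is to minimize a criterion whose minimizers are sparse. The use of second-order conditions to limit the support under a concave penalty is known in regression; see Chen et al. (2010).

Put $\eta=2C_0k(nq)^{-1/2}$ and $\alpha=1-1/\log m$. For a real $n\times m$ matrix $P$, let $p_j$ be the projection of its $j$th row onto $E$. Define, as an operator on $E$,
$$R=\Bigl(\eta^2I+\sum_jp_jp_j'\Bigr)^{-1},\qquad F(P)=\eta^2\operatorname{tr}R .$$
Thus $F(P)=\sum_a\eta^2/(\eta^2+s_a^2)$, where the $s_a$ are the singular values of $P$ on $E$. For a nonzero row put
$$\nu_j=\Bigl(\sum_i|P_{ji}|^\alpha\Bigr)^{2/\alpha},\qquad \pi_{ji}=\frac{|P_{ji}|^\alpha}{\sum_l|P_{jl}|^\alpha},\qquad u_{ji}=\nu_j\pi_{ji},$$
and let these be zero for a zero row. Finally, let
$$M_i=\sum_ju_{ji},\qquad \Phi(P)=F(P)+\frac{k}{10m}\sum_ie^{M_i}.$$

**Proposition 4.** *With positive probability, $\Phi(P)\ge k/2$ for all $P$.*

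**Proof.** The function $\Phi$ is continuous and $\sum M_i\ge\|P\|_F^2$, so a minimizer $P$ exists. Suppose $\Phi(P)<k/2$. Then $\sum e^{M_i}\le5m$, and with Jensen's inequality,
$$\max_iM_i\le\log(5m),\qquad \|P\|_F^2\le\sum_iM_i\le2m,\qquad \operatorname{tr}R\le nq/k. \tag{5}$$

Fix a nonzero entry $P_{ji}$, replace it by $(1+t)P_{ji}$, and differentiate at $t=0$. Let $\bar e_i$ be the projection of $e_i$ onto $E$, and write $a=P_{ji}\bar e_i$ and $p=p_j$. Expanding the inverse gives
$$\dot F=-2\eta^2a'R^2p,$$
$$\ddot F=2\eta^2\bigl[2(a'Rp)(a'R^2p)+(a'Ra)(p'R^2p)-(1-p'Rp)\,a'R^2a\bigr].$$
Here $p'Rp\le1$, so the last term can be dropped in an upper bound.

For the penalty, write $\partial=P_{ji}\,\partial/\partial P_{ji}$, $\omega_l=ke^{M_l}/(10m)$ and $\bar\omega_j=\sum_l\pi_{jl}\omega_l$. Then
$$\partial M_l=\partial u_{jl}=u_{jl}\bigl(\alpha1_{\{l=i\}}+(2-\alpha)\pi_{ji}\bigr)\le2u_{ji}.$$
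The first two derivatives of the penalty in $t$ are $\psi_{ji}$ and $\partial\psi_{ji}-\psi_{ji}$, where
$$\psi_{ji}=u_{ji}\bigl(\alpha\omega_i+(2-\alpha)\bar\omega_j\bigr).$$
Since $\partial\omega_l\le2u_{ji}\omega_l$ and $\partial\pi_{jl}\le\alpha\pi_{ji}1_{\{l=i\}}$, we have $\partial\bar\omega_j\le2u_{ji}\bar\omega_j+\alpha\pi_{ji}\omega_i$. Therefore
$$\partial\psi_{ji}/\psi_{ji}\le\alpha+4\pi_{ji}+2u_{ji}. \tag{6}$$

The first-order condition is $2\eta^2a'R^2p=\psi_{ji}$. Summing it over the nonzero entries of row $j$ gives $\eta^2p'R^2p=\nu_j\bar\omega_j$. The second-order condition now implies
$$0\le2\psi_{ji}\,a'Rp+2\nu_j\bar\omega_j\,a'Ra+\partial\psi_{ji}-\psi_{ji}.$$
Divide by $\psi_{ji}\ge\nu_j\pi_{ji}\bar\omega_j$, and use (6) and $P_{ji}^2=\nu_j\pi_{ji}^{2/\alpha}\le u_{ji}\pi_{ji}$. The result is
$$1-\alpha\le2a'Rp+2u_{ji}\,\bar e_i'R\bar e_i+4\pi_{ji}+2u_{ji}.$$
Sum this over all $s$ nonzero entries. Within a row the vectors $a$ sum to $p$, and $\sum_i\bar e_i'R\bar e_i=\operatorname{tr}R$. By (5),
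$$s/\log m\le6n+4m+2\log(5m)\operatorname{tr}R,\qquad\text{so}\qquad s\le C(nq/k)(\log n)^2 .$$

Round the entries of $P$ toward zero to multiples of $\eta/(2m)$. This changes $P$ by at most $\eta/2$ in operator norm. The rounded matrix belongs to a nonrandom family of matrices with squared Frobenius norm at most $2m$. Each nonzero entry has polynomially many possible positions and values, so the family has size at most
$$\exp\{C(nq/k)(\log n)^3\}\le\exp(Ck^2/C_1^3).$$
For large $C_1$, with positive probability Proposition 3 holds for the whole family. On that event $\|P\theta\|\le\eta\|\theta\|$ on a $k$-dimensional subspace of $E$. Then $F(P)\ge k/2$, a contradiction. □

**Proof of Theorem 1(i).** Fix $G$ as in Proposition 4, and let $K=\{\theta\in E:P\theta\ge0\}$ be a relaxation, with $P\ge0$ padded by zero rows if necessary. Apply Proposition 1 to $K$ in $(E,\|\cdot\|_*)$, so that $\Delta=CD(K)\log n$. After the rows of $P$ are rescaled,
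$$|\mathbf 1'P\theta|\le\sqrt\Delta\,\|\theta\|_*\quad\text{on }E. \tag{7}$$
Taking the adjoint in (3) also gives a matrix $Z$, with columns in $E$ of starred norm at most one, such that $I-ZP$ has squared Frobenius norm at most $\Delta$ on $(E,\|\cdot\|_*)$.

The vector $e_i+e_{i^*}$ lies in $E$ and has starred norm $\sqrt6$. Since $P\ge0$, (7) shows that every column sum of $P$ is at most $\sqrt{6\Delta}$. Let $r_j$ be the $j$th row sum and $\tau=2e^5\sqrt{6\Delta}$. Divide each nonzero row of $P$ by $\sqrt{\tau r_j}$, and multiply the $j$th column of $Z$ by $\sqrt{\tau r_j}$. The new matrices satisfy $\tilde Z\tilde P=ZP$ and $\|\tilde Z\|_F^2\le\tau\sum r_j\lesssim m\Delta$.

Every probability vector $(a_i)$ in $\mathbb R^m$ satisfies $1\le\sum a_i^\alpha\le e$ and $a_i^\alpha\le e(a_i+1/m)$. For $\tilde P$ this gives $u_{ji}\le e^5(P_{ji}+r_j/m)/\tau$, and so $M_i\le1$.

The two inner products agree on the hyperplane $E_0=E\cap\mathbf 1^\perp$. Write the singular value decomposition there as $\tilde P\theta_a=s_av_a$. Then
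$$\frac{\eta^2}{\eta^2+s_a^2}\le\|\theta_a-s_a\tilde Zv_a\|^2+\eta^2\|\tilde Zv_a\|^2 .$$
The right-hand sides sum to at most $\Delta+\eta^2\|\tilde Z\|_F^2$. By interlacing, passing from $E_0$ to $E$ adds at most one to the sum on the left. Hence
$$k/2\le\Phi(\tilde P)\le1+\Delta+C\eta^2m\Delta+ek/10 .$$
Since $\eta^2m$ is of order $k^2/q\ge1$, it follows that $\Delta\gtrsim q/k\gtrsim\kappa/\log n$. □

## 4. A random basis

The upper bound uses a basis made of many sparse vectors and a few dense ones. The sparse vectors are chosen by volume sampling (Deshpande et al., 2006), in the sequential form of Hough et al. (2006). The sampling stops $k$ steps early, before the coefficients become too large. From now on $n$ is large, and
$$N=n^2,\qquad \ell=\log N,\qquad d=\ell^5 .$$

Two standard inequalities are needed. Each fails with probability at most $2e^{-t}$.

* A sum of martingale differences bounded by $b$, with total conditional variance at most $s^2$, has absolute value at most $C(s\sqrt t+bt)$ (Freedman, 1975).
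* Let $S$ be the norm of a sum of independent centered vectors of norm at most $b$, and let the sum have variance at most $s^2$ in every direction. Then $|S-\mathbb ES|\le\frac12\mathbb ES+C(s\sqrt t+bt)$. This is Talagrand's inequality in the form of Massart (2000).

Let $E\subseteq\mathbb R^h$ have dimension $r$, where $h\le N$, and let $4d\le k<r$. Fix $p\in[d/r,2d/r]$ and put $v=p(1-p)$. Let $\nu$ be the law of $\xi=\beta-p\mathbf 1$, where $\beta$ has independent Bernoulli($p$) coordinates.

Start with the orthogonal projection $P_r$ onto $E$. For $j=r,\dots,k+1$, draw $\xi_j=\beta_j-p\mathbf 1$ with density $\|P_j\xi\|^2/(vj)$ relative to $\nu$, and set
$$\zeta_j=P_j\xi_j/\|P_j\xi_j\|,\qquad P_{j-1}=P_j-\zeta_j\zeta_j' .$$
The joint density of the draws is the Gram determinant of the vectors $P_r\xi_j$, divided by $v^{r-k}r!/k!$. In particular, the draws are exchangeable.

**Proposition 5.** *Let $x\in E$ with $\|x\|^2\le r$. Let $\mathcal F$ be a set of at most $2N$ unit vectors, including all the $e_i$, with $|\langle f,x\rangle|\le1$ for $f\in\mathcal F$. With probability at least $1-N^{-10}$, for all $k\le j\le r$,*
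$$\bigl|(r/j)\|P_jf\|^2-\|P_rf\|^2\bigr|\le\tfrac12\qquad(f\in\mathcal F\cup\{x/\sqrt r\}), \tag{8}$$
$$|\langle f,P_jx\rangle|\le\ell^2\sqrt{j/r}\qquad(f\in\mathcal F), \tag{9}$$
*and also $\|\sum_j\beta_j\|_\infty\lesssim d$ and $|\langle\zeta_{k+1},x\rangle|/\|P_{k+1}\xi_{k+1}\|\lesssim\sqrt{\ell r/(dk)}$.*

**Proof.** Call stage $j$ *good* if (8) and (9) hold. Stage $r$ is good. At a good stage, for $f$ as in (8),
$$\|P_jf\|^2\le2j/r,\quad \|P_jf\|_\infty\le2j/r,\quad \|P_jx\|^2\le2j,\quad \|P_jx\|_\infty\le\ell^2\sqrt{j/r}.$$
Call the draw at this stage *regular* if, for all such $f$,
$$\tfrac18\sqrt{vj}\le\|P_j\xi_j\|\le2\sqrt{vj},\qquad |\langle\zeta_j,f\rangle|\le C\ell\sqrt{j/(dr)},\qquad |\langle\zeta_j,x\rangle|\le C\sqrt\ell. \tag{10}$$

Under $\nu$, (10) fails with probability at most $N^{-20}$. To see this, apply the second inequality above to $S=\|P_j\xi\|$, with $s^2=v$, $b^2=2j/r$ and $t$ a multiple of $\ell$. Here $\mathbb ES^2=vj$ and $s\sqrt\ell+b\ell=o(\sqrt{vj})$. Integrating the tail gives $\mathbb ES\ge\sqrt{vj}/2$, and the first part of (10) follows. The other parts follow from the first inequality, which gives
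$$|\langle\xi,a\rangle|\lesssim\sqrt{v\ell}\,\|a\|+\ell\|a\|_\infty$$
for $a=P_jf$ and $a=P_jx$. The sampling density is at most $N^2$, so an actual draw at a good stage is irregular with conditional probability at most $N^{-18}$.

The conditional mean of $\zeta_j\zeta_j'$ is $P_j/j$. Hence $(r/j)P_j$ is a martingale as $j$ decreases, with increments $\frac r{j-1}(P_j/j-\zeta_j\zeta_j')$. Let $\chi_j$ indicate that stage $j$ is good and its draw regular, and put
$$X_j=\frac r{j-1}\langle\zeta_j,f\rangle^2\chi_j,\qquad Y_j=\frac r{j-1}\langle\zeta_j,f\rangle\langle\zeta_j,x\rangle\chi_j .$$
At a good stage the conditional mean of $\langle\zeta_j,f\rangle^2$ is at most $2/r$. With (10) this gives
$$|X_j|\lesssim\ell^{-3},\qquad \mathbb E(X_j^2\mid\text{past})\lesssim\ell^{-3}/j,$$
$$|Y_j|\lesssim\ell^{-1}\sqrt{r/j},\qquad \mathbb E(Y_j^2\mid\text{past})\lesssim\ell r/j^2 .$$
By Freedman's inequality, the conditionally centered sums over $j>i$ are $O(\ell^{-1/2})$ and $O(\ell\sqrt{r/i})$, respectively. This holds for all $i$ and $f$ except with probability $N^{-12}$.

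At a good stage, inserting $\chi_j$ changes either conditional mean by at most $N^{-16}$. Exclude also the event that some good stage has an irregular draw. If all stages above $i$ are good, the two bounds then give (8) and (9) at stage $i$. By induction, every stage is good and every draw is regular.

The last assertion of the proposition follows from (10). For the remaining one, the conditional probability that draw $j$ is regular and has a one in a given coordinate of $\beta_j$ is at most $4p$. Comparison with a binomial variable of mean at most $8d$ completes the proof. □

**Proposition 6.** *Let $E\subseteq\mathbb R^h$ have dimension $r$, with $h\le\min(N,r\ell^2)$, and suppose $k=r$ or $4d\le k<r$. Let $x$ be a centered normal vector in $E$ whose coordinates have variance at most one. Fix at most $N$ unit vectors $f\perp E$. There is an $h\times r$ matrix $W=W^+-\mathbf 1a'$, with $W^+\ge0$, $a\ge0$ and*
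$$\|W^+\|_\infty+\|a\|_1\lesssim\ell^4\bigl(\sqrt{r/k}+k/\sqrt r\bigr), \tag{11}$$
*such that with probability at least $0.9$ there is a $\lambda$ satisfying*
$$\|\lambda\|_\infty\le1,\qquad W\lambda-x\perp E,\qquad |\langle f,W\lambda\rangle|\lesssim\ell^3\sqrt{r/k}\quad\text{for all the }f .$$

**Proof.** First fix $x\in E$ with $\|x\|_\infty\le1$ and $\|x\|^2\le r$. Sample with $p=d/r$, making no draws if $k=r$. Let $w_1,\dots,w_k$ be a uniformly random orthonormal basis of the range of $P_k$, and write
$$x=\sum_j\lambda_jP_r\xi_j+\sum_i\langle w_i,x\rangle w_i. \tag{12}$$
The following bounds hold together with probability $1-o(1)$, uniformly in $x$.

Applying $P_{k+1}$ to (12) gives $\lambda_{k+1}=\langle\zeta_{k+1},x\rangle/\|P_{k+1}\xi_{k+1}\|$. By Proposition 5 and exchangeability, every $|\lambda_j|$ is at most $t_1=C\sqrt{\ell r/(dk)}$. By (8) and concentration on the sphere, $\|w_i\|_\infty\le C\sqrt{\ell/r}$ and $|\langle w_i,x\rangle|\le t_2=C\sqrt\ell$.

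Next let $\sigma=\langle f,\sum\lambda_j\xi_j\rangle$, which is zero if $k=r$. Put $\hat E=E+\operatorname{span}\{f\}$, and let $\hat P$ project onto the part of $\hat E$ orthogonal to all the $\xi_j$. Since $\hat PP_r\xi_j=-\langle f,\xi_j\rangle\hat Pf$ and $\hat Pw_i=w_i\perp f$, (12) gives
$$\langle f,\hat Px\rangle=-\sigma\|\hat Pf\|^2 .$$
If the draws were sampled for $\hat E$, with $r+1$ and $k+1$ in place of $r$ and $k$, then (8) and (9) would give $|\sigma|\le2\ell^2\sqrt{r/k}$, except with probability $N^{-10}$. Projection cannot increase a Gram determinant, so the actual joint density is at most $(r+1)/(k+1)\le N$ times the density for $\hat E$. The bound on $\sigma$ therefore fails with probability at most $N^{-9}$ for each $f$.

Take the columns of $W$ to be the $t_1\xi_j$ and the $t_2w_i$. They become nonnegative on adding $t_1p\mathbf 1$ and $Ct_2\sqrt{\ell/r}\,\mathbf 1$, respectively. The left side of (11) is then at most
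$$C\bigl(dt_1+kt_2\sqrt{\ell/r}\bigr)\lesssim\ell^3\sqrt{r/k}+\ell k/\sqrt r .$$

For normal $x$, the vector $x/(10\ell)$ satisfies the initial assumptions with probability at least $0.98$. The law of $W$ does not depend on $x$. By Fubini's theorem, some realization satisfies the norm bound and succeeds with probability at least $0.9$. Multiply it by $10\ell$. □

## 5. Combining the constraints

Part (ii) of Theorem 1 is immediate for bounded $n$, since $D(K)\le n$ and $D(\Omega)\ge1/2$. It is also immediate if $A$ has $n$ rows. The bound increases with $m$, so $A$ may be assumed to have exactly $m>n$ rows.

Rescale $\Gamma$ as in Proposition 1 and put $x=Bg$. The coordinates of $x$ have variance at most one, and
$$\mathbb E\|g-\Gamma x\|^2\le\Delta,\qquad \|\Gamma\mathbf 1\|^2\le\Delta. \tag{13}$$

**Proposition 7.** *Let $\Gamma$ be any matrix with columns in $\Omega^o$, and let $x=x(g)$ satisfy (13). Let $W\ge0$ have $n$ columns and $\|W\|_\infty\le T$, where $T\ge1$. Suppose that, with probability at least $1/2$,*
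$$\Gamma x=\Gamma W\lambda+s\Gamma\mathbf 1\quad\text{for some }\|\lambda\|_\infty\le1,\ |s|\le T .$$
*Then $\Omega$ has a relaxation with $D(K)\lesssim T^2\Delta+\log n$.*

**Proof.** The columns of $\Gamma W$ and the vector $\Gamma(T\mathbf 1-W\mathbf 1)$ are $n+1$ elements of $\Omega^o$. The cone they generate contains
$$\Gamma W(\lambda+\mathbf 1)+\Gamma(T\mathbf 1-W\mathbf 1)=\Gamma x+(T-s)\Gamma\mathbf 1 .$$
With probability at least $1/4$, this point is within $(2+2T)\sqrt\Delta$ of $g$. By (2), these $n+1$ constraints define a cone of statistical dimension $O(T^2\Delta+1)$.

Since $\Omega^o$ has an interior point, the vectors can be moved slightly within $\Omega^o$ so that they span $\mathbb R^n$. The distance from $g$ to the generated cone is upper semicontinuous in the generators and at most $\|g\|$, so the bound persists. Now apply Proposition 2. □

Proposition 6 requires $x$ to lie in a specified subspace. This will be arranged by least squares, using the following familiar identity. Let $\sum_a\phi_a^2$ be a sum of squared linear functionals, positive definite on a subspace $L$, and let $\tilde x$ minimize it over $x+L$. Adding one more term $\phi^2$ raises the minimum by
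$$\frac{\phi(\tilde x)^2}{1+|\phi|^2},\qquad\text{where}\quad |\phi|^2=\max_{0\ne\theta\in L}\frac{\phi(\theta)^2}{\sum_a\phi_a(\theta)^2}. \tag{14}$$

### 5.1. The case $q\le m/160$

Let $L$ be a $q$-dimensional subspace of $\ker\Gamma$. The plan is to change basis so that only $O(q)$ basis vectors need to be combined, and so that these have small entries.

*An orthogonal basis.* Choose a power of two $b\ge16$ with $10qb\le m<20qb$. Form $5q$ disjoint blocks, each of $b$ pairs of coordinates $\{i,i^*\}$. Let $O$ be the orthogonal matrix with the following columns:

* the vectors $e_i$ for the unpaired coordinates;
* the *pair sums* $(e_i+e_{i^*})/\sqrt2$;
* in each block, the orthonormal Haar basis formed from the $b$ vectors $\varepsilon_i(e_i-e_{i^*})/\sqrt2$, where $\varepsilon_i=\pm1$.

The column corresponding to the constant Haar vector of a block is called its *root*. The roots have disjoint supports, and their nonzero entries are $\pm(2b)^{-1/2}$. Summing a geometric series gives $\|O\|_\infty\le3$.

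Put $u_j(\theta)=(O'\theta)_j$. For random signs, each row of $O'B$ belonging to a Haar vector is a signed sum of vectors whose squared norms total at most 2. By Hoeffding's inequality for vectors and a union bound, the signs can be fixed so that
$$\mathbb Eu_j(x)^2\le\sigma_0^2=C\ell\qquad\text{for all }j.$$

*Linking coordinates to roots.* A set $\mathcal A$ of roots will be chosen, with a functional
$$\phi_a=u_a\pm\tfrac12u_{j(a)}$$
for each $a\in\mathcal A$, where $j(a)$ may be any index. Begin with $2q$ roots, and choose the indices and signs to maximize the determinant of $\sum\phi_a^2$ on $L$. The maximum is positive: if $u_j$ is outside a given span of functionals on $L$, so is one of $u_a\pm u_j/2$.

In the notation of (14), $\sum|\phi_a|^2=q$, so some $a$ has $|\phi_a|^2\le1/2$. By the exchange formula of optimal design (Fedorov, 1972), replacing $\phi_a$ by $\phi$ multiplies the determinant by at least $(1-|\phi_a|^2)(1+|\phi|^2)$. Maximality gives $|u_a\pm u_j/2|\le1$, and therefore
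$$|u_j|\le2\qquad\text{for all }j. \tag{15}$$
This remains true when more functionals are added.

Let $\tilde x$ minimize $\sum\phi_a^2$ over $x+L$; it is linear in $g$. If some $j$ has $\mathbb Eu_j(\tilde x)^2>180\sigma_0^2$, add an unused root $a$ with $j(a)=j$. Choose its sign so that $\mathbb E\phi_a(\tilde x)^2>45\sigma_0^2$, and recompute $\tilde x$. By (14) and (15), the expected minimum rises by more than $4.5\sigma_0^2$. It never exceeds $2.25\sigma_0^2\,\#\mathcal A$, as comparison with $x$ shows. The process thus stops with $2q\le\#\mathcal A\le4q$, and then $\mathbb Eu_j(\tilde x)^2\lesssim\ell$ for all $j$.

Let $V$ be the basis whose coordinate functionals are $\phi_a$ for $a\in\mathcal A$ and $u_j$ for $j\notin\mathcal A$. Then $V=O(I+\Lambda)^{-1}$, where $\|\Lambda\|_\infty\le1/2$ and $\Lambda$ has nonzero rows only in $\mathcal A$. Since $V-O=-O\Lambda(I+\Lambda)^{-1}$, the columns of $V-O$ are combinations of roots, and
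$$\|V-O\|_\infty\le(2b)^{-1/2},\qquad \|V_{\mathcal A}\|_\infty\le2(2b)^{-1/2}. \tag{16}$$
Here $V_{\mathcal A}$ denotes the columns indexed by $\mathcal A$.

*Removing $q$ columns.* Let $z=V^{-1}\tilde x$ and $L_{\mathcal A}=\{(V^{-1}\theta)_{\mathcal A}:\theta\in L\}$. The orthogonal complement $E$ of $L_{\mathcal A}$ in $\mathbb R^{\mathcal A}$ has dimension $r=\#\mathcal A-q\in[q,3q]$. The normal equations say that $z_{\mathcal A}\in E$. By (15), for each $j\notin\mathcal A$ there is an $f_j\in L_{\mathcal A}$ with $\|f_j\|\le2$ and
$$(V^{-1}\theta)_j=\langle f_j,(V^{-1}\theta)_{\mathcal A}\rangle\qquad(\theta\in L).$$

Apply Proposition 6 to $z_{\mathcal A}/(C\sqrt\ell)$ and the directions of the nonzero $f_j$, with $k=\min(r,\lceil(nq)^{1/3}\rceil)$. Let $W_0$ be $C\sqrt\ell$ times the resulting matrix. With probability at least $0.9$ there are $\lambda$ and $\theta\in L$ with $\|\lambda\|_\infty\le1$ and $W_0\lambda-z_{\mathcal A}=(V^{-1}\theta)_{\mathcal A}$. The other coordinates of $V^{-1}\theta$ are the $\langle f_j,W_0\lambda\rangle$. Also, $\|z\|_\infty\lesssim\ell$ with probability at least $0.9$. Hence, with probability at least $0.8$,
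$$\tilde x+\theta=V_{\mathcal A}W_0\lambda+V_{\mathcal A^c}\hat z,\qquad \|\hat z\|_\infty\le t=C\ell^{7/2}\sqrt{r/k}. \tag{17}$$
The matrix $[V_{\mathcal A}W_0,\ tV_{\mathcal A^c}]$ has $r+m-\#\mathcal A=n$ columns. By (11), (16) and $rb\ge m/20$, its norm $\|\cdot\|_\infty$ and the number $t$ are both at most
$$T_0=C\ell^{9/2}\bigl(\sqrt{r/k}+k/\sqrt n\bigr)\lesssim\ell^{9/2}\sqrt{1+\kappa}.$$

*Making the columns nonnegative.* Let $S$ be $\sqrt2$ times the columns of $V$ indexed by the pair sums. Write $S=S_0+S_1$, where $S_0$ is the indicator matrix of the pairs. By (16), $\|S_1\|_\infty\le1/4$. Let $U$ consist of the other columns of $[V_{\mathcal A}W_0,\ tV_{\mathcal A^c}]$. On the unpaired coordinates, $S$ vanishes and $U$ is nonnegative.

For a matrix $X$ with $m$ rows, let $\rho(X)$ have one row for each pair, obtained by adding the entrywise absolute values of rows $i$ and $i^*$. Put $Q=\rho(S_1)$. Then $Q\ge0$ and $\|Q\|_\infty\le1/2$, so $(I-Q)^{-1}\ge0$. Since $S\ge S_0(I-Q)$ entrywise,
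$$S^+=S(I-Q)^{-1}\ge S_0,\qquad U^+=U+S^+\rho(U)\ge0 .$$
Moreover, $\|S^+\|_\infty\le3$ and $\|U^+\|_\infty\le7T_0$. The right side of (17) has the form
$$U\lambda+Sw=U^+\lambda+S^+\bigl((I-Q)w-\rho(U)\lambda\bigr),$$
with $\|\lambda\|_\infty\le1$ and $\|w\|_\infty\le t$. The coefficients of $S^+$ are at most $4T_0$ in absolute value.

Because $\Gamma(\tilde x+\theta)=\Gamma x$, Proposition 7 applies with $W=[U^+,\,4T_0S^+]$, $s=0$ and $T=19T_0$. It gives $D(K)\lesssim(1+\kappa)\ell^{10}D(\Omega)$.

### 5.2. The case $q>m/160$

Here $\kappa$ is of order $n^{1/3}$. The number of constraints is first reduced to $O(n\log n)$. By a theorem of Talagrand (1990), in the form of Cohen and Peng (2015, Theorem 1.1), there are weights $s_i\ge0$, at most $Cn\log n$ of them nonzero, such that
$$\sum_i|\langle\gamma^i,u\rangle|\le\sum_is_i|\langle\gamma^i,u\rangle|\le2\sum_i|\langle\gamma^i,u\rangle|\qquad\text{for all }u .$$
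These sums are support functions of sums of line segments. Hence $\Gamma x=\sum z_is_i\gamma^i$ for some $|z_i|\le t=\|x\|_\infty$, and $\sum s_i\gamma^i=\sum w_i\gamma^i$ for some $|w_i|\le2$. Put $\gamma^0=\sum(2-w_i)\gamma^i\in\Omega^o$. Then
$$\sum_i(z_i+t)s_i\gamma^i+t\gamma^0=\Gamma x+2t\Gamma\mathbf 1 .$$
By (13), the nonzero vectors $s_i\gamma^i$ and $\gamma^0$ define a cone containing $\Omega$ with statistical dimension $O(\Delta\log m)$. Apply Proposition 1 to this cone. It gives a new matrix $\Gamma$ with $m_1\lesssim n\log n$ columns and a new $x$, with coordinate variances at most one, for which (13) holds with
$$\Delta\lesssim D(\Omega)(\log m)^3 .$$

Let $\tilde x$ minimize $\sum\omega_i\theta_i^2$ over $\theta\in x+\ker\Gamma$, starting with all $\omega_i=1$. Whenever $\mathbb E\tilde x_i^2>4$, increase $\omega_i$ by one and recompute $\tilde x$. By (14), the expected minimum rises by more than 2. It is at most $\sum\omega_i$, so the process stops with $\sum\omega_i\le2m_1$.

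Replace each $\gamma^i$ by $\omega_i$ copies of $\gamma^i/\omega_i$, and repeat $\tilde x_i$ accordingly. This preserves (13). The normal equations give $\tilde x_i=\langle\gamma^i/\omega_i,u\rangle$ for some $u$, so the repeated vector lies in the row space of the new $\Gamma$. Append zero columns if there are fewer than $n$, and let $E$ be an $n$-dimensional space containing the row space.

Apply Proposition 6 to $\tilde x/2$, with $r=n$ and $k=\lceil n^{2/3}\rceil$. Since $\Gamma$ vanishes on $E^\perp$, with probability at least $0.9$,
$$\Gamma\tilde x=2\Gamma W^+\lambda-2(a'\lambda)\Gamma\mathbf 1 .$$
Proposition 7 applies with $T\lesssim\ell^4n^{1/6}$ and gives $D(K)\lesssim n^{1/3}(\log m)^{11}D(\Omega)$. This completes the proof of Theorem 1. □

## 6. Applications and remarks

The convex–concave and bell-shaped cones of Meyer (1999) have $q=1$ and $q=2$. For these, Proposition 2 already shows that deleting one or two suitable rows gives $D(K)\lesssim D(\Omega)+\log n$.

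More generally, let $q=\lceil n^a\rceil$ for fixed $a\ge0$. By Theorem 1 and the monotonicity of $D$,
$$\sup_\Omega\ \inf_K\ \frac{D(K)}{D(\Omega)}=\begin{cases}n^{o(1)},&a\le1/2,\\ n^{(2a-1)/3+o(1)},&1/2\le a\le1,\\ n^{1/3+o(1)},&a\ge1.\end{cases}$$
For $a>1/2$, therefore, no method of deleting or combining constraints can replace the extended algorithm on all cones without a polynomial loss in risk.

Some dependence on $m$ is necessary in (ii). In Example 2, every polar vector has the form $\gamma=(w,-s)$ with $\|w\|_\infty\le s$, so $\|\gamma\|\le\sqrt n\,s$. Apply Proposition 1 to any relaxation $K$. Then $\sum s_j\le\|\Gamma\mathbf 1\|\le\sqrt\Delta$, and
$$n=\operatorname{tr}(I-\Gamma B)+\operatorname{tr}\Gamma B\le\sqrt{n\Delta}+\sum_j\|\gamma^j\|\le2\sqrt{n\Delta}.$$
Hence $D(K)\gtrsim n/\log n$.

The comparison extends to signals near the origin. The map $y\mapsto y-\Pi(y\mid\Omega)$ is 1-Lipschitz, so the square root of the risk at $\mu$ is within $\|\mu\|$ of $\sqrt{D(\Omega)}$, and likewise for $K$. No comparison is claimed for large signals. The cones of Section 3 are random, and it remains open whether a standard shape restriction attains the lower bound. The powers of the logarithms have not been optimized.
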